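# Tight Sampling Bounds for the Randomized t-Product with Tube-Valued Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized algorithms in the t-product framework keep a few slices of a third order tensor and multiply each of them by a number. The scalars of the t-product, however, are tubes. We determine how much is gained by rescaling with tubes that are chosen after the sample is drawn. Consider an orthonormal basis with $r$ lateral slices, tube length $n_3$, and coherence at most $\mu$ at every Fourier frequency. We show that
$$O\Big(\frac{\mu r}{\epsilon}\Big(\min\Big\{\frac1\epsilon,\sqrt r\Big\}+\log (rn_3)\Big)\Big)$$
uniformly sampled slices can, with constant probability, be rescaled to reproduce all t-products on its span with relative spectral error $\epsilon$. For $r\ge2$ and $\epsilon\le1/4$, uniform sampling needs this many slices in the worst case, for every $n_3$. If moreover $n_3\ge(\mu r/\epsilon)^2$, so does every other selection rule. By contrast, numerical weights can require $\Omega(r\epsilon^{-2}\log n_3)$ slices at constant coherence, when $\epsilon\le 1/16$ and $n_3\ge\epsilon^{-9}$. For matrices, our result says that $O(r/\epsilon^2+r\log r/\epsilon)$ independent leverage score samples can be reweighted into a spectral approximation.

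## 1. Introduction

Videos, image sequences and spectral imaging data are naturally stored as tensors whose third mode is ordered. The t-product of Kilmer and Martin [14] treats such a tensor as a matrix whose entries are tubes, multiplied by circular convolution. Tarzanagh and Michailidis [22] brought the sampling methods of [7] to this algebra, and obtained a randomized product (the rt-product) together with CX and CUR decompositions built from actual slices of the data.

### 1.1. Sampling and rescaling of slices

The analysis in [22] rests on an embedding property. Let $\mathcal V\in\mathbb R^{n_2\times r\times n_3}$ have orthonormal lateral slices, let $\mathcal S$ select $c$ indices from $[n_2]$, and let $\mathcal D$ be an f-diagonal rescaling tensor. One wants
$$\|\mathcal V^\top*\mathcal S*\mathcal D*\mathcal D^\top*\mathcal S^\top*\mathcal V-\mathcal I\|\le\epsilon. \tag{1.1}$$
Lemmas 3.2 and 3.5 of [22] state that $c=O(r\epsilon^{-2}\log r)$ samples suffice, regardless of $n_3$. As we shall see, a dependence on $n_3$ must be added. If $\mathcal V$ has coherence $\mu$ at every frequency, the matrix Chernoff inequality and a union bound give
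$$c=O\big(\mu r\,\epsilon^{-2}\log (2rn_3)\big). \tag{1.2}$$

In the rt-product, only the first frontal slice of $\mathcal D$ is nonzero, so each sampled slice receives the same weight at all frequencies. Nothing in the algebra requires this. If the diagonal of $\mathcal D$ holds arbitrary tubes, the approximation is still a sum of $c$ products of actual slices, and each frequency has its own weights. Only the indices must be shared. We ask how far (1.2) can be lowered in this way.

### 1.2. Main contributions

- **An upper bound (Theorem 3.1).** With tube-valued rescaling, (1.1) holds with probability $1-\delta$ once the number of uniform samples is of order
$$\frac{\mu r}{\epsilon}\Big(\min\Big\{\frac1\epsilon,\sqrt r\Big\}+\log\frac{rn_3}{\delta}\Big). \tag{1.3}$$
The logarithm is now multiplied by $1/\epsilon$ instead of $1/\epsilon^2$. Each weight stays within $50\%$ of its usual value, and non-uniform sampling is covered as well.

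- **Matching lower bounds (Theorem 4.1).** For $r\ge2$ and $\epsilon,\delta\le1/4$, the order (1.3) is optimal for uniform sampling, for all $\mu$ and $n_3$. When $n_3\ge(\mu r/\epsilon)^2$ and $\delta$ is constant, it is optimal among all selections, even with arbitrary complex Fourier weights.

- **A separation (Proposition 4.3).** For $\epsilon\le1/16$ and $n_3\ge\epsilon^{-9}$, there are bases of coherence at most $3$ for which every selection with numerical weights needs $\Omega(r\epsilon^{-2}\log n_3)$ slices.

### 1.3. Related work on sampling and reweighting

For matrices, leverage score sampling with the standard weights uses $O(r\epsilon^{-2}\log r)$ rows [21, 23]. Batson, Spielman and Srivastava [5] remove the logarithm by choosing the rows adaptively. Applying their theorem at each frequency, or applying its higher rank version [6] once, gives $O(rn_3/\epsilon^2)$ slices. Kathuria [13] proves a higher rank Kadison–Singer bound that depends on the rank through the square root of a logarithm. It assigns one coefficient to each summand, so numerical rescalings obtained from it are subject to Proposition 4.3. Lower bounds containing a logarithm were proved for related problems with numerical weights in [12, 15].

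The closest work on choosing weights after sampling concerns random convex hulls. Building on [11], Hayakawa [10] shows that the convex hull of $N$ bounded random vectors in $\mathbb R^d$ comes within Euclidean distance $O(d/N)$ of their mean. Here $d$ is of order $r^2$, which gives $O(\mu r^3/\epsilon)$ samples for a single frequency. For the spectral norm, (1.3) lowers this to $O(\mu r^{3/2}/\epsilon)$. Exact positive quadrature on random nodes is studied in [19].

The difficulty of sharing indices across frequencies is addressed in [1] under alignment assumptions. It also arises in fair column subset selection [18].

Section 2 fixes notation. Section 3 presents the algorithm and its guarantee, Section 4 the lower bounds, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. Mathematical preliminaries

**Norms.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For a random matrix or scalar $Z$, put $\|Z\|_{(q)}=(\mathbf E\|Z\|^q)^{1/q}$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, whose value may change between occurrences.

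**Tensor basics.** Let $\hat{\mathcal X}=\texttt{fft}(\mathcal X,[\,],3)$. The t-product and the transpose act on the Fourier slices $\hat{\mathcal X}_{::k}$ as the matrix product and the conjugate transpose. The tensor spectral norm is $\|\mathcal X\|=\max_k\|\hat{\mathcal X}_{::k}\|$. A tensor is f-diagonal if all its frontal slices are diagonal. A real tensor is determined by its first
$$m=\lfloor n_3/2\rfloor+1$$
Fourier slices, since the others are their conjugates. Any $m$ real matrices of equal size occur in this way.

We call $\mathcal V\in\mathbb R^{n_2\times r\times n_3}$ a *basis* if $\mathcal V^\top*\mathcal V=\mathcal I$. Let $v_{ik}\in\mathbb C^r$ be the conjugate transpose of row $i$ of $\hat{\mathcal V}_{::k}$. Then $\sum_i v_{ik}v_{ik}^*=I$ for each $k$, and $\|\mathcal V_{i::}\|=\max_k\|v_{ik}\|$.

**Definition 2.1 (Spectral coherence).** For a basis $\mathcal V$, let
$$\mu(\mathcal V)=\frac{n_2}{r}\max_i\|\mathcal V_{i::}\|^2\ \ge 1 .$$

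The coherence used in [22] averages $\|v_{ik}\|^2$ over the frequencies. Ours takes the maximum, and is therefore the stronger hypothesis.

A list $i_1,\dots,i_c\in[n_2]$ defines a sampling tensor $\mathcal S\in\mathbb R^{n_2\times c\times n_3}$ with $\mathcal S_{i_t t1}=1$ and all other entries zero.

**Definition 2.2 ($\epsilon$-support).** The list is an *$\epsilon$-support* of $\mathcal V$ if some f-diagonal $\mathcal W\in\mathbb R^{c\times c\times n_3}$ satisfies
$$\|\mathcal V^\top*\mathcal S*\mathcal W*\mathcal S^\top*\mathcal V-\mathcal I\|=\max_k\Big\|\sum_{t=1}^c\hat{\mathcal W}_{ttk}\,v_{i_tk}v_{i_tk}^*-I\Big\|\le\epsilon .$$
It is a *numerical* $\epsilon$-support if $\mathcal W$ can be taken to vanish outside its first frontal slice.

Our upper bound produces $\mathcal W=\mathcal D*\mathcal D^\top$. Theorem 4.1 allows every f-diagonal $\mathcal W$.

## 3. Approximate tensor multiplication with tube-valued rescaling

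### 3.1. Proposed algorithm

**Algorithm 1** (slice sampling with tube-valued rescaling).

*Input:* a basis $\mathcal V$, probabilities $p_1,\dots,p_{n_2}$, and an integer $c$.

1. Draw $i_1,\dots,i_c$ independently from $p$, and form $\mathcal S$.
2. For $k=1,\dots,m$, choose $(w_{1k},\dots,w_{ck})\in[\tfrac12,\tfrac32]^c$ to minimize
$$\Big\|\sum_{t=1}^c\frac{w_{tk}}{c\,p_{i_t}}\,v_{i_tk}v_{i_tk}^*-I\Big\| .$$
Use the same weights at the conjugate frequency.
3. Let $\mathcal D$ be the f-diagonal tensor with $\hat{\mathcal D}_{ttk}=\sqrt{w_{tk}/(c\,p_{i_t})}$.

*Output:* $\mathcal S$ and $\mathcal D$.

The tensor $\mathcal D$ is real. Step 2 consists of $m$ semidefinite programs, and it reads only the sampled slices of $\mathcal V$. Solving them to additive accuracy $\epsilon/2$ takes polynomial time and affects only the constants in the sample size below. The saving is in the number of retained slices; we do not claim a saving in arithmetic.

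### 3.2. Theoretical guarantees

**Theorem 3.1.** *Let $\mathcal V\in\mathbb R^{n_2\times r\times n_3}$ be a basis, and suppose that $\|\mathcal V_{i::}\|^2\le\tau p_i$ for all $i$. Let $\epsilon,\delta\in(0,1/2]$. If*
$$c\ \ge\ C\,\frac{\tau}{\epsilon}\Big(\min\Big\{\frac1\epsilon,\sqrt r\Big\}+\log\frac{rn_3}{\delta}\Big)$$
*for a sufficiently large absolute constant $C$, then the output of Algorithm 1 satisfies (1.1) with probability at least $1-\delta$.*

Uniform sampling has $\tau=\mu(\mathcal V)r$, which gives (1.3). The choice $p_i\propto\|\mathcal V_{i::}\|^2$ gives the smallest value, $\tau=\sum_i\|\mathcal V_{i::}\|^2$.

For $n_3=1$, the latter is leverage score sampling and $\tau=r$. An independent sample, once reweighted, thus attains the size $O(r/\epsilon^2)$ of [5] whenever $\epsilon\lesssim1/\log r$.

**Corollary 3.2.** *Suppose (1.1) holds. Let $\mathcal A=\mathcal A*\mathcal V*\mathcal V^\top$ and $\mathcal B=\mathcal V*\mathcal V^\top*\mathcal B$, and put $\mathcal C=\mathcal A*\mathcal S*\mathcal D$ and $\mathcal R=\mathcal D^\top*\mathcal S^\top*\mathcal B$. Then*
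$$\|\mathcal A*\mathcal B-\mathcal C*\mathcal R\|\le\epsilon\|\mathcal A\|\|\mathcal B\| .$$

Indeed, up to sign the difference is the tensor in (1.1), multiplied by $\mathcal A*\mathcal V$ on the left and by $\mathcal V^\top*\mathcal B$ on the right. Conversely, the case $\mathcal A=\mathcal V^\top$, $\mathcal B=\mathcal V$ is (1.1) itself, so the lower bounds of Section 4 apply to the rt-product.

Theorem 3.1 follows from a reweighted form of the matrix Chernoff inequality. From now on, $q$ denotes an integer with $q\ge\max\{2,\log r\}$.

**Proposition 3.3.** *Let $M_1,\dots,M_n$ be independent positive semidefinite $r\times r$ random matrices with $\|M_i\|_F\le1$ and $\|\sum_i\mathbf EM_i\|\le K$. Then*
$$\mathcal E=\min_{w\in[1/2,\,3/2]^n}\Big\|\sum_iw_iM_i-\sum_i\mathbf EM_i\Big\|\qquad\text{satisfies}\qquad\|\mathcal E\|_{(q)}\lesssim\sqrt{\min\{K,r\}}+q .$$

With all weights equal to one, the corresponding bound is $\sqrt{Kq}+q$. The proposition is reduced by symmetrization to the following statement, which is the core of the paper. Here and below, $g$ is a standard Gaussian vector.

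**Lemma 3.4.** *Let $M_1,\dots,M_n$ be fixed positive semidefinite $r\times r$ matrices with $\|M_i\|_F\le1$ and $\|\sum_iM_i\|\le K$. Then*
$$\Phi(g)=\min_{\|w\|_\infty\le1/8}\Big\|\sum_i(g_i-w_i)M_i\Big\|\qquad\text{satisfies}\qquad\|\Phi(g)\|_{(q)}\lesssim\sqrt{\min\{K,r\}}+q .$$

We use $w$ to cancel the part of $g$ that lies in the leading eigenspaces of the Gram matrix $(\operatorname{tr}M_iM_j)$. Removing these eigenspaces is an idea of Bansal, Jiang and Meka [4]. The obstacle here is the constraint on $\|w\|_\infty$. We meet it by alternating projections with soft thresholding, so that the probability of a coordinate remaining active decays doubly exponentially.

What is left after each projection is controlled by the next lemma.

**Lemma 3.5.** *Let $X=\sum_ig_iA_i$ with Hermitian $r\times r$ matrices $A_i$. Put $\sigma^2=\|\sum_iA_i^2\|$ and $v=\max_{\|x\|_2=1}\|\sum_ix_iA_i\|_F$, where $x$ is real. Then*
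$$\|X\|_{(q)}\lesssim\sigma+v\,q^{3/4}.$$

Bounds of this type are due to Bandeira, Boedihardjo and van Handel [2], whose inequality has exponent $3/2$; see also [3] for later refinements. Our argument needs an exponent below $1$, so we include a direct proof. We have not tried to optimize the exponent.

## 4. Lower bounds

**Theorem 4.1.** *Let $r\ge2$, $n_3\ge1$, $\mu\ge1$ and $\epsilon,\delta\in(0,1/4]$.*

*(a) There are $n_2$ and a basis $\mathcal V\in\mathbb R^{n_2\times r\times n_3}$ with $\mu(\mathcal V)\le\mu$ such that the following holds. If $c$ independent uniform indices form an $\epsilon$-support with probability at least $1-\delta$, then*
$$c\gtrsim\frac{\mu r}{\epsilon}\Big(\min\Big\{\frac1\epsilon,\sqrt r\Big\}+\log\frac{rn_3}{\delta}\Big).$$

*(b) If $n_3\ge2\mu/\epsilon$, there is a basis with $\mu(\mathcal V)\le\mu$ and $n_2\le r^2n_3$ for which every $\epsilon$-support has size*
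$$c\gtrsim\frac{\mu r}{\epsilon}\Big(\min\Big\{\frac1\epsilon,\sqrt r\Big\}+\log\frac{\epsilon n_3}{\mu}\Big).$$

When $n_3\ge(\mu r/\epsilon)^2$, we have $\log(\epsilon n_3/\mu)\ge\frac12\log(rn_3)$. In that range, even an exhaustive search over indices and tubes improves on Algorithm 1 by at most a constant factor in the worst case.

**Remark 4.2.** For $\mu=1$, the sampling probabilities of [22] are uniform. Letting $n_3\to\infty$ in part (b) shows that Lemmas 3.2 and 3.5 of [22] cannot hold with a sample size independent of $n_3$. The proof given there applies a matrix tail bound at the frequency of largest error, but that frequency depends on the sample.

The improvement over (1.2) cannot be obtained by a better choice of numerical weights.

**Proposition 4.3.** *Let $r\ge1$, $0<\epsilon\le1/16$ and $n_3\ge\epsilon^{-9}$. There is a basis with $r$ lateral slices, tube length $n_3$ and $\mu(\mathcal V)\le3$ for which every numerical $\epsilon$-support has size $c\gtrsim r\epsilon^{-2}\log n_3$.*

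## 5. Conclusion

For $r\ge2$ and $\epsilon,\delta\le1/4$, we determined the worst-case number of uniform samples that the rt-product needs under optimal f-diagonal rescaling, up to an absolute constant. At fixed rank, coherence and tube length, Algorithm 1 has error $O(1/c)$, compared with $O(1/\sqrt c)$ for the standard weights. For $n_3\ge(\mu r/\epsilon)^2$, no selection rule has a better worst-case order. For shorter tubes, adaptive selection can help, as [5] shows for $n_3=1$, and we have not determined its optimal size throughout that range.

## Appendix

### A.1. Auxiliary facts

Let $g'$ be an independent copy of $g$. For a Hermitian-valued function $F(g)$ that is locally Lipschitz with polynomially bounded derivatives, put $\Gamma_F=\sum_l(\partial_lF)^2$. We use the following standard results.

- **Noncommutative Khintchine inequality** (see [2]): $\|\sum_ig_iA_i\|_{(q)}\lesssim\sqrt q\,\|\sum_iA_i^2\|^{1/2}$ for Hermitian $A_i$.
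- **Maurey–Pisier inequality** [20]: $\|F-\mathbf EF\|_{(q)}\le\frac\pi2\|\sum_lg_l'\,\partial_lF(g)\|_{(q)}$.
- **Gaussian Poincaré inequality**, applied to the vectors $Fx$: $\mathbf E(F-\mathbf EF)^2\preceq\mathbf E\Gamma_F$.
- **Gaussian concentration** [16]: a centered, real, $L$-Lipschitz function $y(g)$ satisfies $\mathbf P(|y|>u)\le2e^{-u^2/(2L^2)}$.
- **Matrix Chernoff inequality** [23]: for independent $0\preceq M_i\preceq I$ with $\|\sum_i\mathbf EM_i\|\le K$, we have $\mathbf P(\|\sum_iM_i\|\ge u)\le re^{(e-1)K-u}$.
- If $\varphi:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then $\|\varphi(X)-\varphi(Y)\|_F\le\|X-Y\|_F$ for Hermitian $X,Y$.

The first two combine to give
$$\|F-\mathbf EF\|_{(q)}\lesssim\sqrt q\,\|\Gamma_F\|_{(q)}^{1/2}. \tag{A.1}$$
For Hermitian $B_i$ and a real matrix $T$,
$$\sum_l\Big(\sum_iT_{il}B_i\Big)^2\preceq\|T\|^2\sum_iB_i^2, \tag{A.2}$$
because $\sum_l\|\sum_iT_{il}B_ix\|^2\le\|T\|^2\sum_i\|B_ix\|^2$ for every vector $x$. Finally, let $E_1,\dots,E_{r^2}$ be an orthonormal basis of the real space of complex Hermitian matrices. Then, for every complex matrix $Z$,
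$$\sum_aE_aZE_a=(\operatorname{tr}Z)I. \tag{A.3}$$

**Lemma A.1.** *Let $y:\mathbb R^n\to\mathbb R^n$ be $1$-Lipschitz, let $0\preceq B_i\preceq I$, and let $\psi(u)=(|u|-t)_+^2$ with $t\ge0$. Then $F=\sum_i\psi(y_i(g))B_i$ satisfies $\|F\|_{(q)}\le2\|\mathbf EF\|+Cq$.*

*Proof.* Apply (A.2) to the Jacobian of $y$. Since $(\psi')^2=4\psi$, we get $\Gamma_F\preceq\sum_i\psi'(y_i)^2B_i^2\preceq4F$. By (A.1),
$$\|F\|_{(q)}\le\|\mathbf EF\|+C\sqrt q\,\|F\|_{(q)}^{1/2},$$
and the claim follows. ∎

### A.2. Proof of Lemma 3.5

By scaling, assume $\sigma\le1$ and $v^2\le q^{-3/2}$. We must show that $\|X\|_{(q)}\lesssim1$. Put $\Theta(Z)=\sum_iA_iZA_i$. This map preserves positivity and satisfies $\|\Theta(Z)\|\le\|Z\|$ for all complex $Z$.

*Step 1: fluctuations.* Let $\varphi$ be real and $1$-Lipschitz, and let $F=\Theta(\varphi(X))$. The coordinates of $\varphi(X)$ in the basis $(E_a)$ form a $v$-Lipschitz function of $g$. By (A.2) and (A.3),
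$$\Gamma_F\preceq v^2\sum_a\Theta(E_a)^2=v^2\sum_{i,j}\operatorname{tr}(A_iA_j)A_iA_j\preceq v^4I. \tag{A.4}$$
The last step is (A.2) for the square root of the Gram matrix $(\operatorname{tr}A_iA_j)$, whose norm is $v^2$.

*Step 2: the expected resolvent.* We use the approximate Dyson equation, in the manner of Haagerup and Thorbjørnsen [9]. For $|\operatorname{Im}z|\ge4$, let $R=(z-X)^{-1}$ and $G(z)=\mathbf ER$. Gaussian integration by parts gives $\mathbf E[XR]=\mathbf E[\Theta(R)R]$. Hence
$$zG=I+\Theta(G)G+\mathbf E\big[(\Theta(R)-\Theta(G))R\big].$$
The real and imaginary parts of $x\mapsto(z-x)^{-1}$ are $1$-Lipschitz. By (A.4) and the Poincaré inequality, $\Theta(R)-\Theta(G)=Z_1+\mathrm iZ_2$ with $Z_j$ Hermitian and $\mathbf EZ_j^2\preceq v^4I$. As $\|R\|\le1/4$, the Cauchy–Schwarz inequality bounds the norm of the last expectation by $v^2$.

Define $N_0=I$ and $N_{k+1}=\sum_{a+b=k}\Theta(N_a)N_b$. Then $\|N_k\|$ is at most the $k$-th Catalan number, and so at most $4^k$. The series $G_0(z)=\sum_kN_kz^{-2k-1}$ is holomorphic for $|z|>2$. It satisfies $zG_0=I+\Theta(G_0)G_0$, and $\|G_0\|\le1/3$ for $|z|\ge4$. Subtracting the two equations gives
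$$4\|G-G_0\|\le(\tfrac14+\tfrac13)\|G-G_0\|+v^2.$$
Therefore
$$\|G(z)-G_0(z)\|\le v^2\qquad(|\operatorname{Im}z|\ge4). \tag{A.5}$$

*Step 3: the upper part of the spectrum has small variance.* Let $\Delta=35$, $\ell=\lceil\log_{36}q\rceil$, and
$$h(z)=\Big(\frac{2z^2}{z^2+\Delta^2}\Big)^{\ell}.$$
Let $\gamma$ consist of the two positively oriented circles of radius $\Delta/2$ around $\pm\mathrm i\Delta$. We have $|h|\le6^\ell$ on $\gamma$ and $|h|\le36^{-\ell}$ on $|z|=4$.

Both $h(z)(z-X)^{-1}$ and $h(z)G_0(z)$ have integral $2\pi\mathrm i\,h(\infty)I$ over a large circle. The residue theorem thus yields
$$\mathbf Eh(X)=\frac1{2\pi\mathrm i}\oint_{|z|=4}hG_0\,dz-\frac1{2\pi\mathrm i}\oint_\gamma h\,(G-G_0)\,dz .$$
Since $6^\ell\le6\sqrt q$, (A.5) gives
$$\|\mathbf Eh(X)\|\le\tfrac43\,36^{-\ell}+\Delta\,6^\ell v^2\lesssim1/q.$$

Let $\varphi(x)=\min\{1,(x-\Delta)_+\}$, so that $0\le\varphi\le h$ on $\mathbb R$. Put $W=\|\Theta(\varphi(X))\|$. By (A.1) and (A.4),
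$$\|W\|_{(q)}\le\|\mathbf E\varphi(X)\|+C\sqrt q\,v^2\lesssim1/q. \tag{A.6}$$

*Step 4: the largest eigenvalue.* Let $(\lambda_a,u_a)$ be orthonormal eigenpairs of $X$, and put $s_{ab}=\sum_i|u_a^*A_iu_b|^2=s_{ba}$. For each $a$,
$$\sum_bs_{ab}\le1,\qquad\sum_{b:\,\lambda_b\ge\Delta+1}s_{ab}\le u_a^*\Theta(\varphi(X))u_a\le W .$$
Let $f(x)=(x-\Delta-2)_+^q$. Integration by parts gives
$$\mathbf E\operatorname{tr}Xf(X)=\mathbf E\sum_{a,b}s_{ab}\,\frac{f(\lambda_a)-f(\lambda_b)}{\lambda_a-\lambda_b},$$
where the quotient means $f'(\lambda_a)$ when $\lambda_a=\lambda_b$.

If both eigenvalues are at least $\Delta+1$, the quotient is at most $f'(\lambda_a)+f'(\lambda_b)$. Otherwise it is at most $f(\lambda_a)+f(\lambda_b)$, because it vanishes unless the eigenvalues differ by more than $1$. Since $xf(x)\ge(\Delta+2)f(x)$, we obtain
$$\Delta\,\mathbf E\operatorname{tr}f(X)\le2\,\mathbf E[W\operatorname{tr}f'(X)]\le2q\,r^{1/q}\,\|W\|_{(q)}\big(\mathbf E\operatorname{tr}f(X)\big)^{1-1/q},$$
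using Hölder's inequality in the last step. By (A.6) and $r^{1/q}\le e$, it follows that $(\mathbf E\operatorname{tr}f(X))^{1/q}\lesssim1$. The same holds for $-X$, which proves the lemma. ∎

### A.3. Proof of Lemma 3.4

Put $s=\min\{K,r\}$. Moments increase with $q$, so we may assume $q\ge\sqrt s$ and prove $\|\Phi\|_{(q)}\lesssim q$.

*The decomposition.* Let $Lx=\sum_ix_iM_i$, viewed as a map from $\mathbb R^n$ to the Hermitian matrices with the Frobenius norm. Set
$$J=\lceil\log_2(4\log q)\rceil,\qquad\lambda_j=2^{11}8^j,\qquad t_j=2^{-j-4}\ \ (1\le j<J),\qquad t_J=2^{-4}.$$
Then $\sum_jt_j\le1/8$ and $t_j^2\lambda_j/8\ge2^j$.

Let $H_j$ be the spectral projection of $L^*L$ onto the eigenvalues above $\lambda_j$. Since $\lambda_jH_j\preceq L^*L$ and $(L^*L)_{ii}=\|M_i\|_F^2\le1$, we have
$$(H_j)_{ii}\le1/\lambda_j,\qquad\operatorname{tr}H_j\le r^2,\qquad\|L(I-H_j)\|\le\sqrt{\lambda_j}. \tag{A.7}$$
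Starting from $x^1=g$, define for $j=1,\dots,J$
$$y^j=H_jx^j,\qquad x^{j+1}_i=\operatorname{sign}(y^j_i)\,(|y^j_i|-t_j)_+ .$$
All $x^j$ and $y^j$ are odd, $1$-Lipschitz functions of $g$. In particular, they are centered.

The vector $w=\sum_j(y^j-x^{j+1})$ satisfies $\|w\|_\infty\le1/8$. By telescoping, $g-w=\sum_j(I-H_j)x^j+x^{J+1}$. Hence
$$\Phi(g)\le\sum_{j=1}^J\|L(I-H_j)x^j\|+\|Lx^{J+1}\|. \tag{A.8}$$

*Few coordinates survive.* Let $\psi_j(u)=(|u|-t_j/2)_+^2$. The coordinate $y_i^j=\langle H_je_i,x^j\rangle$ has Lipschitz constant at most $\sqrt\eta$, where $\eta=(H_j)_{ii}$. If $\eta=0$, it vanishes. Otherwise, Gaussian concentration and (A.7) give
$$\mathbf E\psi_j(y_i^j)\le\int_0^\infty4u\,e^{-(u+t_j/2)^2/(2\eta)}\,du\le4\eta\,e^{-t_j^2/(8\eta)}\le4(H_j)_{ii}\,e^{-2^j}. \tag{A.9}$$

*The terms of the sum in (A.8).* Fix $j$ and let $A_i=L(I-H_j)e_i$. Then $\|A_i\|_F^2\le(L^*L)_{ii}\le1$. By (A.2),
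$$\sum_iA_i^2\preceq\sum_iM_i^2\preceq KI.$$
Expanding the $A_i$ in the basis $(E_a)$ instead, and using (A.2), (A.3) and (A.7), gives $\sum_iA_i^2\preceq\lambda_jrI$. Thus
$$\sum_iA_i^2\preceq\lambda_js\,I. \tag{A.10}$$
For $j=1$, Lemma 3.5 now yields $\|L(I-H_1)g\|_{(q)}\lesssim\sqrt s+q^{3/4}$.

For $j\ge2$, let $T(g)$ be the Jacobian of $x^j$. It has norm at most $1$, and its $i$-th row vanishes whenever $|y_i^{j-1}|<t_{j-1}$. By the Maurey–Pisier inequality,
$$\|L(I-H_j)x^j\|_{(q)}\le\tfrac\pi2\,\|L(I-H_j)T(g)g'\|_{(q)} .$$
Given $g$, the matrix on the right is Gaussian. Its parameter $v$ is at most $\sqrt{\lambda_j}$. By (A.2), its parameter $\sigma$ satisfies
$$\sigma^2\le\Big\|\sum_{i:\,|y_i^{j-1}|\ge t_{j-1}}A_i^2\Big\|\le\frac4{t_{j-1}^2}\Big\|\sum_i\psi_{j-1}(y_i^{j-1})A_i^2\Big\| .$$
Lemma A.1, together with (A.9) and (A.10), gives
$$\|\sigma^2\|_{(q)}\lesssim4^j\big(8^je^{-2^{j-1}}s+q\big).$$
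Applying Lemma 3.5 conditionally on $g$, we obtain
$$\|L(I-H_j)x^j\|_{(q)}\lesssim\big(32^je^{-2^{j-1}}\big)^{1/2}\sqrt s+2^j\sqrt q+8^{j/2}q^{3/4}.$$
Since $2^J\le8\log q$, the sum over all $j\le J$ is at most a constant times $\sqrt s+q^{3/4}(\log q)^{3/2}\lesssim q$.

*The last term of (A.8).* We have $|x_i^{J+1}|\le\psi_J(y_i^J)/(2t_J)=8\psi_J(y_i^J)$. As the $M_i$ are positive semidefinite, $\|Lx^{J+1}\|\le8\|F\|$, where $F=\sum_i\psi_J(y_i^J)M_i$. By (A.9) and (A.7),
$$\|\mathbf EF\|\le4e^{-2^J}\Big\|\sum_i(H_J)_{ii}M_i\Big\|\le4q^{-4}\min\{K,r^2\}\le4,$$
where the last step uses $s\le q^2$. Lemma A.1 gives $\|F\|_{(q)}\lesssim q$. ∎

### A.4. Proof of Proposition 3.3

We symmetrize while retaining a negative offset, as in the offset Rademacher method of [17]. Let $Y$ range over Hermitian matrices with $\|Y\|_*\le1$, and write $y_i=\operatorname{tr}(YM_i)$. Every maximum below is nonnegative, since $Y=0$ is allowed. By the minimax theorem,
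$$\mathcal E=\max_Y\sum_i\big(y_i-\mathbf Ey_i-\tfrac12|y_i|\big),\qquad\Phi(g)=\max_Y\sum_i\big(g_iy_i-\tfrac18|y_i|\big).$$
With $\rho(y)=y-|y|/4$, the $i$-th summand of $\mathcal E$ equals
$$\rho(y_i)-\mathbf E\rho(y_i)-\tfrac14\big(|y_i|+\mathbf E|y_i|\big).$$

Introduce independent copies $M_i'$, with corresponding values $y_i'$, and independent uniform signs $\xi_i$. Apply Jensen's inequality, and exchange $M_i$ with $M_i'$ whenever $\xi_i=-1$. This gives
$$\begin{aligned}\|\mathcal E\|_{(q)}&\le\Big\|\max_Y\sum_i\Big(\xi_i\big(\rho(y_i)-\rho(y_i')\big)-\tfrac14\big(|y_i|+|y_i'|\big)\Big)\Big\|_{(q)}\\&\le2\Big\|\max_Y\sum_i\big(\xi_i\rho(y_i)-\tfrac14|y_i|\big)\Big\|_{(q)}.\end{aligned}$$

Next we replace $\rho(y_i)$ by $\frac54y_i$, one index at a time, using the contraction argument of [16]. Fix everything except $\xi_i$, and let $a(Y)$ collect all terms other than $\xi_i\rho(y_i)$. Put
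$$u_\pm=\max_Y\big(a(Y)\pm\rho(y_i)\big),\qquad\tilde u_\pm=\max_Y\big(a(Y)\pm\tfrac54y_i\big).$$
Since $\rho$ is $\frac54$-Lipschitz, $u_++u_-\le\tilde u_++\tilde u_-$. Since $|\rho(y)|\le\frac54|y|$, also $\max\{u_+,u_-\}\le\max\{\tilde u_+,\tilde u_-\}$. By weak majorization, $u_+^q+u_-^q\le\tilde u_+^q+\tilde u_-^q$. After all replacements,
$$\|\mathcal E\|_{(q)}\le\tfrac52\Big\|\max_Y\sum_i\big(\xi_iy_i-\tfrac15|y_i|\big)\Big\|_{(q)}.$$

Write $g_i=\xi_i|g_i|$, and note that $\frac15\mathbf E|g_i|=\frac15\sqrt{2/\pi}\ge\frac18$. Jensen's inequality over the $|g_i|$ gives $\|\mathcal E\|_{(q)}\le4\|\Phi(g)\|_{(q)}$.

Finally, apply Lemma 3.4 conditionally on the $M_i$, with $K'=\|\sum_iM_i\|$ in place of $K$. The matrix Chernoff inequality gives $\|K'\|_{(q)}\lesssim K+q$, and the proposition follows. ∎

### A.5. Proof of Theorem 3.1

Fix $k\le m$, and put $M_t=v_{i_tk}v_{i_tk}^*/(\tau p_{i_t})$ and $K=c/\tau$. Then $\|M_t\|_F\le1$ and $\sum_t\mathbf EM_t=KI$. The minimum in Step 2 of Algorithm 1 equals $\mathcal E/K$.

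Take $q=\max\{2,\lceil\log(rn_3/\delta)\rceil\}$. By Proposition 3.3 and Markov's inequality, except with probability $e^{-q}\le\delta/n_3$,
$$\frac{\mathcal E}{K}\lesssim\min\Big\{\frac1{\sqrt K},\frac{\sqrt r}{K}\Big\}+\frac qK .$$
The assumption on $c$, with a large enough constant, makes $\mathcal E/K\le\epsilon$. Conjugate frequencies have equal errors, so a union bound over $k$ completes the proof. ∎

### A.6. Proof of Theorem 4.1

We first construct two isotropic distributions on unit vectors in $\mathbb R^r$. In each, a vector $x$ is specified by a uniformly random *label* and an independent *type*. The type is *rare* with probability $\theta$ and *common* otherwise. A *good combination* is a linear combination $B$ of matrices $xx^\top$, with complex coefficients, such that $\|B-I\|\le\epsilon$.

**First distribution** ($\epsilon\le\theta\le1/2$). The labels are $1,\dots,r$, grouped into $\lfloor r/2\rfloor$ pairs $\{2j-1,2j\}$. Let
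$$\alpha^2=\frac1{2(1-\theta)},\qquad\beta^2=(1-2\theta)\alpha^2.$$
The two labels of pair $j$ have common vectors $\alpha e_{2j-1}\pm\beta e_{2j}$, and both have rare vector $e_{2j}$. If $r$ is odd, label $r$ has vector $e_r$ for both types. Direct computation gives $\mathbf Exx^\top=I/r$.

*Every good combination uses a rare vector from each pair.* Suppose that it uses none from pair $j$. Then $B_{2j,2j}=(1-2\theta)B_{2j-1,2j-1}$. It follows that $|B_{2j,2j}|\le(1-2\epsilon)(1+\epsilon)<1-\epsilon$, a contradiction.

**Second distribution** ($r\ge3$ and $32\epsilon\le\theta\le1$). This is a diluted version of the complete graph, the usual hard instance for sparsification [5]. The labels are ordered pairs $(a,b)$ of distinct elements of $[r]$. For $\kappa\in[\frac12,1]$, let $Q=I-(1-\kappa)\mathbf 1\mathbf 1^\top/r$. The common and rare vectors of $(a,b)$ are $Qe_a$ and $Q(e_a+e_b)$, normalized to unit length.

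The matrix $\mathbf Exx^\top$ has trace one and commutes with all permutation matrices. Its eigenvalue on $\mathbf 1$ is
$$(1-\theta)\frac{\kappa^2}{r-1+\kappa^2}+\theta\,\frac{2\kappa^2}{r-2+2\kappa^2}.$$
This is at least $1/r$ at $\kappa=1$ and at most $1/r$ at $\kappa=\frac12$. We can therefore fix $\kappa$ so that $\mathbf Exx^\top=I/r$.

*Every good combination uses the rare vectors of at least*
$$\min\Big\{\frac{r(r-1)}4,\ \frac{\theta^2r}{512\,\epsilon^2}\Big\} \tag{A.11}$$
*unordered pairs.* To see this, note that $Q^{-2}=r\,\mathbf E[Q^{-1}xx^\top Q^{-1}]$ has all off-diagonal entries equal to
$$\omega=\frac{r\theta}{\binom r2\|Q(e_1+e_2)\|^2}\ge\frac\theta{r-1}.$$
Suppose $B$ uses $N\le r(r-1)/4$ pairs. The matrix $Z=Q^{-1}(I-B)Q^{-1}$ has $\|Z\|\le4\epsilon$, and $Z_{ab}=\omega$ for every unused pair.

Let $Y$ be the adjacency matrix of the unused pairs. It equals $\mathbf 1\mathbf 1^\top-I$ minus a matrix of Frobenius norm $\sqrt{2N}$, so $\|Y\|_*\le2r+\sqrt{2rN}$. Therefore
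$$\frac{\theta r}2\le\operatorname{tr}(ZY)\le8\epsilon r+4\epsilon\sqrt{2rN}.$$
As $8\epsilon\le\theta/4$, we obtain $N\ge\theta^2r/(512\epsilon^2)$, which proves (A.11).

**From distributions to tensors.** Replacing $\mu$ by $\lfloor\mu\rfloor$, assume that $\mu$ is an integer. A *pattern* on an index set $\Omega$ of size $n_2$ is a map $x:\Omega\to\mathbb R^r$ with two properties: it vanishes outside an *active* set of size $n_2/\mu$, and it has one of the above distributions at a uniformly random active index.

Given at most $m$ patterns $x_k$, repeat some of them to obtain exactly $m$, and set
$$v_{ik}=\sqrt{\mu r/n_2}\;x_k(i).$$
This defines a real basis with $\mu(\mathcal V)=\mu$. An $\epsilon$-support provides a good combination for every pattern.

Put $s=\min\{1/\epsilon,\sqrt r\}$. In each part of the theorem, it suffices to give one example for each of the two terms and to take the example with the larger bound. If $s<64$, the logarithmic term dominates up to a constant.

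**The term $\mu rs/\epsilon$, for $s\ge64$.** Use the second distribution with $d=\lceil1/(\epsilon s)\rceil$ and $\theta=1/d$. Then $\epsilon s/2\le\theta\le\epsilon s$, and (A.11) is at least $N_0=rs^2/2048$.

Let $\Omega=[\mu]\times[d]\times\{\text{labels}\}$. In pattern $(u,l)\in[\mu]\times[d]$, an index is active if its first coordinate is $u$. It is rare if, in addition, its second coordinate is $l$.

For (a), use a single pattern. The expected number of rare draws is $c\theta/\mu$, and it must be at least $\frac34N_0$. Hence $c\gtrsim\mu rs/\epsilon$.

For (b), use all $\mu d\le\mu/\epsilon\le n_3/2$ patterns. Their rare sets are disjoint, so $c\ge\mu dN_0\gtrsim\mu rs/\epsilon$. Here $n_2=\mu d\,r(r-1)\le r^2n_3$.

**The logarithmic term.** Use the first distribution with $d=\lfloor1/(2\epsilon)\rfloor$ and $\theta=1/(2d)\in[\epsilon,2\epsilon]$.

For (a), let $\Omega_0=[\mu]\times[2d]\times[r]$, where the last coordinate is the label. Call an element active if its first coordinate is $1$, and rare if its second coordinate is also $1$. Let $\Omega=\Omega_0^m$, and let pattern $k$ read the $k$-th factor.

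The sample must meet $N=m\lfloor r/2\rfloor$ sets, one for each pattern and pair. Each has density $\zeta=2\theta/(\mu r)\le1/2$. For a fixed pattern the sets are disjoint, so the events of meeting them are negatively associated [8]. Different patterns are independent. Consequently,
$$1-\delta\le\big(1-(1-\zeta)^c\big)^N\le\exp\big(-Ne^{-2\zeta c}\big).$$
Thus $Ne^{-2\zeta c}\le2\delta$. Since $N\ge rn_3/6$ and $N/(2\delta)\ge2$,
$$c\ge\frac1{2\zeta}\log\frac N{2\delta}\gtrsim\frac{\mu r}\epsilon\log\frac{rn_3}\delta .$$

For (b), we use the classical hitting set instance formed by the complements of hyperplanes over $\mathbb F_2$. Let
$$h=\lfloor\log_2(\epsilon n_3/\mu)\rfloor\ge1,\qquad\Omega=[\mu]\times[d]\times\mathbb F_2^h\times[r].$$
There is one pattern for each $(u,l,a)$ with $u\in[\mu]$, $l\in[d]$ and $a\in\mathbb F_2^h\setminus\{0\}$. In this pattern, the index $(u',l',z,b)$ has label $b$ and is active if $u'=u$. It is rare if, in addition, $l'=l$ and $\langle a,z\rangle=1$. The number of patterns is at most $\mu d\,2^h\le n_3/2$, and $n_2\le rn_3$.

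Fix $u$, $l$ and a pair of labels, and consider the coordinates $z$ of the selected indices with these values. For each $a\ne0$, one of them must satisfy $\langle a,z\rangle=1$. They therefore span $\mathbb F_2^h$, so there are at least $h$ of them. Summing over $u$, $l$ and the pairs gives
$$c\ge\mu d\lfloor r/2\rfloor h\gtrsim\frac{\mu r}\epsilon\log\frac{\epsilon n_3}\mu .\qquad∎$$

### A.7. Proof of Proposition 4.3

Let $d\ge2$ be the largest power of two strictly below $1/(108\epsilon^2)$, and let $h=\lfloor\frac19\log_2n_3\rfloor$.

Polynomials of degree at most three over $\mathbb F_d$, composed with a nontrivial additive character, give a four-wise independent family of $d^4$ vectors $\chi\in\{\pm1\}^d$. For $x\in\mathbb R^d$ and $\chi$ uniform in this family, $\mathbf E\langle\chi,x\rangle^2=\|x\|_2^2$ and $\mathbf E\langle\chi,x\rangle^4\le3\|x\|_2^4$. Hölder's inequality gives
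$$\mathbf E|\langle\chi,x\rangle|\ge\|x\|_2/\sqrt3.$$

Let $\Omega=[r]\times[h]\times[d]$. For each $\chi$ and each $\eta\in\{\pm1\}^h$, put $\xi_{jl}=\eta_j\chi_l$, and create a frequency at which the index $(b,j,l)$ carries the vector
$$\Big(\frac{2+\xi_{jl}}{\sum_{j',l'}(2+\xi_{j'l'})}\Big)^{1/2}e_b .$$
This uses $2^hd^4\le n_3/2$ frequencies; fill the remaining ones by repetition. The denominator lies in $[hd,3hd]$, so we obtain a basis with $\mu(\mathcal V)\le3$.

Consider a numerical $\epsilon$-support. Let $w_{bjl}$ be the total weight of $(b,j,l)$, which is zero if that index is not selected. Fix $b$ and put $x_{jl}=w_{bjl}-1$. The $(b,b)$ entry of the error gives
$$\Big|\sum_{j,l}x_{jl}(2+\xi_{jl})\Big|\le3\epsilon hd.$$
The same holds for $-\xi$, so $|\sum_{j,l}x_{jl}\xi_{jl}|\le3\epsilon hd$. Maximizing over $\eta$ and averaging over $\chi$ gives $\sum_j\|x_{j:}\|_2\le3\sqrt3\,\epsilon hd$. Hence
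$$\sum_{j,l}|x_{jl}|\le3\sqrt{3d}\,\epsilon hd<hd/2 .$$
Each unselected index contributes $1$ to the left side. Thus more than $hd/2$ indices are selected for each $b$, and $c\ge rhd/2\gtrsim r\epsilon^{-2}\log n_3$. ∎
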